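# HOW IRREGULAR CAN THE $\ell_1/\mathcal H_2$ TRADEOFF BE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salapaka, Dahleh, and Voulgaris proved that the optimal closed loop $\phi_\gamma$ of the single-input single-output (SISO) $\ell_1/\mathcal H_2$ problem is continuous in the level $\gamma$ of an active $\mathcal H_2$ constraint. We determine how far this can be improved when complex zeros are allowed. Up to rigid motions, the uniform limits of arcs of the paths $\gamma\mapsto\phi_\gamma$ are exactly the curves with $\|X(s)-X(s')\|_2^2\le|s-s'|$. The main step is a realization theorem: apart from an arbitrarily short initial part, the path of every quadratically regularized linear program on a polytope occurs isometrically for a SISO plant of polynomial order. We obtain plants with $12N$ zeros whose tradeoff curves have at least $2^{N-1}-1$ corners. We also obtain plants with at most $n$ zeros whose paths are longer than $\exp(cn^{1/4})$ times the largest $\mathcal H_2$ norm on the path. Finally, we give a second-order plant with three exogenous inputs whose tradeoff curve has corners dense in an interval. No finite-dimensional semialgebraic program represents its optimal cost on any subinterval.

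**Key words.** $\ell_1$ optimization, mixed objectives, duality, regularization path, discrete time

**AMS subject classifications.** 49N05, 49N15, 90C31, 93C55

## 1. Notation

Sequences are real and indexed from $0$. Vectors in $R^N$ are regarded as sequences that vanish from index $N$ on.

| Symbol | Meaning |
|---|---|
| $\lVert x\rVert_p$ | The $\ell_p$ norm of $x$. |
| $\langle x,y\rangle$ | The sum $\sum_k x(k)y(k)$. |
| $\hat x(\lambda)$ | The transform $\sum_k x(k)\lambda^k$. |
| $x*y$ | The convolution of $x$ and $y$. |
| $S$ | The right shift, that is, multiplication of $\hat x$ by $\lambda$. |
| $e_0$ | The unit pulse. |
| $\mathbf 1$ | The vector $(1,\dots,1)\in R^N$. |
| $a_+$ | The number $\max(a,0)$. |

A *corner* of a convex function is an interior point of its domain at which it is not differentiable. Lengths of curves are measured in $\ell_2$.

## 2. Introduction

The $\ell_1/\mathcal H_2$ problem asks for a stabilizing controller that minimizes the peak-to-peak gain of a closed loop, subject to a bound $\gamma$ on its squared $\mathcal H_2$ norm. In [13] the SISO problem is reduced to a convex program whose dimension is known in advance. It is also shown there that the optimal cost $\nu_\gamma$ is continuous in $\gamma$, and that the optimal closed loop $\phi_\gamma$ is unique and continuous while the constraint is active. A designer usually chooses $\gamma$ by inspecting the tradeoff curve $\gamma\mapsto\nu_\gamma$. It is therefore natural to ask what regularity this curve and the path $\gamma\mapsto\phi_\gamma$ have beyond continuity.

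Negative results are known for programs with unstructured data. Exponentially many breakpoints occur in parametric linear programming [12], in support vector machines [8], and in the Lasso [11]. In [7] it is shown that inequalities in two variables suffice for linear programs. In [5], which strengthens a result of Torralba, a smooth convex function is constructed whose Tikhonov path has infinite length. That function is not polyhedral, and the construction gives no superpolynomial bound in terms of a number of linear constraints. In [1] doubly exponential scales are used to produce central paths of exponential total curvature.

These constructions choose a constraint matrix or a convex function freely. In the SISO problem the constraint matrix is a Vandermonde matrix, both norms are fixed, and infinitely many impulse response coefficients are available to the controller. One might expect this structure to force additional regularity. We prove the following, allowing complex zeros throughout.

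1. Every quadratically regularized linear program on a polytope is reproduced exactly, for all parameters above any given positive threshold, by a SISO plant of polynomial order (Theorem 5.3).
2. Consequently, the elementary estimate $\|\phi_\gamma-\phi_{\gamma'}\|_2^2\le|\gamma-\gamma'|$ is the only restriction on the shape of the path that survives uniform limits (Theorem 5.5).
3. The number of corners can be exponential in the number $n$ of zeros (Theorem 6.3). The normalized length of the path can be at least $\exp(cn^{1/4})$ (Theorem 6.5). The latter rests on a polytope with $O(k^2)$ facets whose regularization path has length exponential in $k$. We know of no earlier superpolynomial bound on this length, even for unstructured polytopes.
4. Extensions to several inputs and outputs are suggested in [13] and studied in [14]. Nonsquare problems are usually treated by approximation; see also [6]. For one explicit second-order plant we show that no exact finite-dimensional semialgebraic reduction exists (Theorem 7.1).

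Section 3 collects the tools and section 4 states the problem. Section 5 contains the realization theorem and the description of the paths. Corners and length are treated in section 6, and the second-order example in section 7.

## 3. Mathematical preliminaries

Let $K=\{x\in R^N: b_i+\langle a_i,x\rangle\ge0,\ i\in I\}$ be a nonempty polytope, with $I$ finite, and let $c\ne0$. The *regularization path* of $(K,c)$ is

$$x(\tau):=\arg\min_{x\in K}\ \tfrac12\|x\|_2^2+\tau\langle c,x\rangle,\qquad\tau>0. \tag{3.1}$$

A point $x\in K$ equals $x(\tau)$ if and only if $\langle x+\tau c,x'-x\rangle\ge0$ for all $x'\in K$.

LEMMA 3.1. *There is a constant $C$, independent of $\tau$, such that*
$$x(\tau)+\tau c=\sum_i y_ia_i,\qquad 0\le y_i\le C(1+\tau),$$
*where $y_i=0$ unless the $i$th constraint is active at $x(\tau)$.*

*Proof.* By Farkas' lemma, $x(\tau)+\tau c$ is a nonnegative combination of the active $a_i$. By Carathéodory's theorem these can be taken linearly independent. There are finitely many independent subfamilies, and $K$ is bounded. ∎

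Define the *size* of a polytope as the least number of facets of a polytope of which it is an affine image. Affine images and affine sections do not increase size, and size is subadditive under Cartesian products. The convex hull of the union of two polytopes has size at most the sum of their sizes plus two [2].

The next lemma is a hyperbolic version of the reflection construction of [3, 9]. It is proved in the Appendix.

LEMMA 3.2. *For $0<a<1$ and $k\ge1$, the polygon $\operatorname{conv}\{(a^j,a^{2j}):0\le j<2^k\}$ has size at most $2k+1$.*

We also use the Fejér–Riesz theorem: a nonnegative cosine polynomial of degree less than $N$ equals $|\hat p(e^{i\theta})|^2$ for some $p\in R^N$.

## 4. Problem formulation

By the Youla parametrization [6], the achievable closed loops form a set
$$\Theta=\{h+u*q:q\in\ell_1\},\qquad h,u\in\ell_1 .$$
Every pair of finitely supported sequences $h,u$ occurs. To see this, let the exogenous input be measured, and let it and the control reach the regulated output through $h$ and $u$, respectively. The controller is then $q$. We call $(h,u)$ a *plant*, and we call the zeros of $\hat u$ in the open unit disc its *zeros*.

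ASSUMPTION 1. The zeros are simple, and $\hat u$ does not vanish on the unit circle.

In [13] the zeros are also taken to be real, for ease of presentation. Most zeros of the SISO plants constructed here are not real.

The problem is

$$\nu_\gamma:=\inf\{\|\phi\|_1:\phi\in\Theta,\ \|\phi\|_2^2\le\gamma\}. \tag{4.1}$$

Let $\mu_\infty$ be the infimum of $\|\phi\|_2^2$ over $\Theta$, and let $m_2$ be its infimum over the $\ell_1$ optimal elements of $\Theta$. Put
$$F_t(\phi):=\tfrac12\|\phi\|_2^2+t\|\phi\|_1 .$$
We call $t>0$ a *weight* for $\gamma$ if $F_t$ has a minimizer $\psi$ on $\Theta$ with $\|\psi\|_2^2=\gamma$. In the notation of [13], the Lagrange multiplier is $y_1=1/(2t)$.

By [13, Theorems 3.3, 5.2, and 6.4], every $\gamma\in(\mu_\infty,m_2)$ has a weight. The proof uses only that $\Theta$ is defined by finitely many independent linear equations whose coefficients tend to zero. It therefore applies to complex zeros, after the interpolation conditions are split into real and imaginary parts.

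LEMMA 4.1. *Let $\psi$ minimize $F_t$ on a convex set $\Theta\subset\ell_1$, and put $\gamma=\|\psi\|_2^2$. Then*

$$\|\phi-\psi\|_2^2\le\|\phi\|_2^2-\gamma+2t(\|\phi\|_1-\|\psi\|_1)\quad\text{for all }\phi\in\Theta. \tag{4.2}$$

*Consequently $\psi$ is the unique solution $\phi_\gamma$ of (4.1), $\mu_\infty\le\gamma\le m_2$, and $-1/(2t)$ is a subgradient of $\nu$ at $\gamma$.*

*Proof.* For $0<\theta<1$,
$$F_t(\psi)\le F_t(\psi+\theta(\phi-\psi))\le(1-\theta)F_t(\psi)+\theta F_t(\phi)-\tfrac12\theta(1-\theta)\|\phi-\psi\|_2^2 .$$
Subtract $F_t(\psi)$, divide by $\theta$, and let $\theta\to0$. This gives (4.2). The other claims follow by taking $\phi$ feasible at level $\gamma$, then $\ell_1$ optimal, and then feasible at an arbitrary level. ∎

Thus a level in $(\mu_\infty,m_2)$ with two weights is a corner of $\nu$. Conversely, let $-y$ be a subgradient at such a level. Then $y>0$ because $\gamma<m_2$, and $\|\phi\|_1\ge\nu_\gamma-y(\|\phi\|_2^2-\gamma)$ on $\Theta$. Hence $1/(2y)$ is a weight, and every corner in this interval has more than one weight.

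LEMMA 4.2. *Let $\psi\in\Theta$. Suppose that $v\in\ell_\infty$ satisfies*

- *$\langle v,S^iu\rangle=0$ for all $i\ge0$,*
- *$\|v-\psi\|_\infty\le t$,*
- *$v(k)-\psi(k)=t\operatorname{sgn}\psi(k)$ whenever $\psi(k)\neq0$.*

*Then $\psi$ minimizes $F_t$ on $\Theta$.*

*Proof.* The last two conditions say that $v$ is a subgradient of $F_t$ at $\psi$. The first says that $v$ annihilates $\Theta-\psi$. ∎

## 5. Analysis of the solution path

We first derive a modulus of continuity that is valid for all plants. We then prove the realization theorem and use it to establish the converse.

### 5.1. A modulus of continuity

THEOREM 5.1. *Let $\gamma,\gamma'$ have weights $t,t'$. Then*

$$\|\phi_{\gamma'}-\phi_\gamma\|_2^2\le\gamma'-\gamma+2t(\nu_{\gamma'}-\nu_\gamma). \tag{5.1}$$

*If $\gamma<\gamma'$, then $t<t'$ and*

$$\|\phi_{\gamma'}-\phi_\gamma\|_2^2\le(\gamma'-\gamma)\frac{t'-t}{t'+t}\le\gamma'-\gamma. \tag{5.2}$$

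*The length of the path on $[\gamma,\gamma']$ is at most $\big(\frac12(\gamma'-\gamma)\log(t'/t)\big)^{1/2}$.*

*Proof.* Inequality (5.1) is a case of (4.2). Divide it by $t$, and add the corresponding inequality with the two levels exchanged. This gives the first inequality in (5.2). Its left side is positive, so $t<t'$.

Finally, $(t'-t)/(t'+t)\le\frac12\log(t'/t)$. Apply this on each interval of a partition and use the Cauchy–Schwarz inequality. ∎

### 5.2. Realization of regularized linear programs

We start from a plant whose $\ell_1$ problem has an optimal face of dimension $N$, with a strict dual margin on all later coefficients. A small perturbation of $u$ then cuts a prescribed polytope out of this face.

Suppose that $\hat u$ is a polynomial of degree $n$ with all its zeros in the open disc. For a sequence $w$, let $E_uw$ be the unique sequence $v$ that agrees with $w$ on $[0,n)$ and satisfies $\langle v,S^iu\rangle=0$ for all $i\ge0$. This is a linear recurrence with characteristic polynomial $\hat u$.

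The operator $E_u$ is bounded on $\ell_\infty$, and it depends continuously in norm on the $n+1$ coefficients of $u$. Indeed, some power of the companion matrix has norm below $1/2$. This persists under small perturbations, so the powers decay uniformly.

LEMMA 5.2. *Let $D=2N$ and $n=n_0D$, where $n_0\ge2$ is even. Put*
$$\hat u_0(\lambda)=2\lambda^n-\lambda^D+1 .$$
*Let $\sigma$ equal $-1$ on $[0,N)$, $+1$ on $[N,n+N)$, and $0$ afterwards. Then all zeros of $\hat u_0$ are simple and lie in the open disc, and*
$$|(E_{u_0}\sigma)(k)|\le\tfrac12\quad\text{for }k\ge n+N .$$

*Proof.* If $|w|\ge1$, then $|2w^{n_0}|\ge|w|+1\ge|w-1|$, with equality throughout only at $w=-1$. There $2w^{n_0}-w+1=4$. Hence all roots of $2w^{n_0}-w+1$ lie in the open disc. They are nonzero, and a double root would have to equal $n_0/(n_0-1)>1$. Substituting $w=\lambda^D$ proves the first claim.

The sequence $v=E_{u_0}\sigma$ satisfies
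$$v(k+n)=\tfrac12\big(v(k+D)-v(k)\big).$$
It therefore equals $1$ on $[n,n+N)$, $0$ on $[n+N,2n+N-D)$, and $-\frac12$ on $[2n+N-D,2n+N)$. The bound $\frac12$ thus holds on $n$ consecutive entries, and the recurrence preserves it. ∎

THEOREM 5.3. *Let $K\subset R^N$ be a nonempty polytope in the ball $\|x\|_2\le R$, where $R>0$. Let $\tau_0>0$. Assume one of the following.*

(A) *$K$ is defined by $m$ inequalities, and $c\neq0$.*

(B) *$c=\mathbf 1$, and*
$$K=\{x: b_{rk}+(p_r*x)(k)\ge0\ \text{ for }(r,k)\in I\},$$
*where $p_1,\dots,p_m\in R^N$ and $I\subset\{1,\dots,m\}\times\{0,\dots,2N-2\}$.*

*Let $n=2Nn_0$, where $n_0$ is the even member of $\{m+4,m+5\}$. Then there exist a finitely supported plant with $n$ zeros satisfying Assumption 1, constants $\gamma_0,\nu_0$ and $\eta>0$, and an affine isometry $J:R^N\to\Theta\cap R^{n+N}$ such that:*

1. *$\|Jx\|_2^2=\gamma_0+\|x\|_2^2$ and $\|Jx\|_1=\nu_0+\eta\langle c,x\rangle$ for all $x\in K$;*
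2. *for every $\tau\ge\tau_0$, the sequence $Jx(\tau)$ minimizes $F_{\tau/\eta}$ on all of $\Theta$, and hence equals $\phi_\gamma$ for $\gamma=\gamma_0+\|x(\tau)\|_2^2$;*
3. *$m_2\le nR^2$.*

*Proof.* In case (A), an orthogonal change of variables and a rescaling of $\tau$ make $c=\mathbf 1$. Every linear form can be written as $(p*x)(N-1)$ with $p\in R^N$. It therefore suffices to treat (B). We use $D,u_0,\sigma$ from Lemma 5.2, and we normalize $J$ at the end.

*Step 1: the choice of $u$.* By the Fejér–Riesz theorem, there is $p_{m+1}\in R^N$ such that $\sum_{r=1}^{m+1}|\hat p_r|^2$ is constant on the unit circle. For $0<\eta\le\epsilon$ put

$$\hat u(\lambda)=\hat u_0(\lambda)+\epsilon\sum_{r=1}^{m+1}\lambda^{(r+1)D}\hat p_r(\lambda)+\Big(\eta-\epsilon\sum_{r=1}^{m+1}\hat p_r(1)\Big)\lambda^{(m+3)D}. \tag{5.3}$$

The added terms have degrees in $[2D,n)$, and their coefficients sum to $\eta$.

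Fix $C_1\ge1$ and $\epsilon>0$ so that $\epsilon|b_{rk}|\le R$ on $I$ and so that, for every $\eta\in(0,\epsilon]$, the zeros of $\hat u$ are simple and lie in the open disc, and

$$\|u-u_0\|_1\le1,\qquad\|E_u\|\le C_1,\qquad |(E_u\sigma)(k)|\le\tfrac34\quad(k\ge n+N). \tag{5.4}$$

This is possible by Lemma 5.2 and continuity. The number $\eta$ is chosen in Step 3.

The sequence $u$ is a sum of blocks, each supported in a different interval $[jD,jD+N)$. For $x\in R^N$, the convolutions of these blocks with $x$ have disjoint supports. Parseval's identity and the choice of $p_{m+1}$ give

$$\|u*x\|_2^2=\kappa\|x\|_2^2,\qquad\kappa:=\|u\|_2^2\in[6,7]. \tag{5.5}$$

Moreover,

$$\langle\sigma,S^iu\rangle=-1-1+2+\eta=\eta\qquad(0\le i<N). \tag{5.6}$$

*Step 2: the choice of $h$.* For $(r,k)\in I$, call the index $(r+1)D+k$ *marked*, and give $h$ the value $\epsilon b_{rk}$ there. Put $h=R$ at the other indices of $[N,n)$, $h=2R$ on $[n,n+N)$, and $h=0$ afterwards.

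For $i<N$, the only nonzero entry of $S^iu$ in $[0,N)$ is a $1$ at index $i$. We can therefore define $h(i)$ by
$$\langle h,S^iu\rangle=0\qquad(0\le i<N).$$
The remaining terms of $u_0$ contribute $-R+4R$ to this inner product, and $u-u_0$ contributes at most $R$ in modulus. Hence $-4R\le h(i)\le-2R$. Since $n\ge12N$,

$$\|h\|_2^2\le(n+19N)R^2\le3nR^2. \tag{5.7}$$

Put $Jx=h+u*x$. By (5.5),
$$\|Jx\|_2^2=\|h\|_2^2+\kappa\|x\|_2^2,\qquad\langle Jx,S^iu\rangle=\kappa x(i)\quad(0\le i<N).$$

Let $x\in K$. At a marked index, $Jx$ equals $\epsilon(b_{rk}+(p_r*x)(k))\ge0$. Also, $|u*x|$ is at most $R$ on $[0,n)$ and at most $2R$ on $[n,n+N)$. It follows that $\sigma(k)(Jx)(k)=|(Jx)(k)|$ for every $k$. By (5.6),
$$\|Jx\|_1=\langle\sigma,h\rangle+\eta\langle\mathbf 1,x\rangle .$$

*Step 3: optimality among all controllers.* Let $\tau\ge\tau_0$ and $x=x(\tau)$. Lemma 3.1 gives multipliers $0\le y_{rk}\le C(1+\tau)$, vanishing on inactive constraints, such that
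$$x(i)+\tau=\sum_{(r,k)\in I}y_{rk}\,p_r(k-i)\qquad(0\le i<N).$$
Here $p_r$ vanishes at negative indices.

Let $d$ equal $\kappa y_{rk}/\epsilon$ at the marked index $(r+1)D+k$, and $0$ at unmarked indices. Then $d\ge0$, and $d$ vanishes wherever $Jx$ does not. Furthermore,
$$\langle d,S^iu\rangle=\kappa(x(i)+\tau)\qquad(0\le i<N).$$
There is a constant $C_3$, independent of $\eta\in(0,\epsilon]$ and of $\tau\ge\tau_0$, with
$$\|Jx\|_\infty+\|d\|_\infty\le C_3\tau .$$

Now fix $\eta\le\min\{\epsilon,1/(C_1C_3)\}$, and put
$$t=\kappa\tau/\eta,\qquad w=Jx+t\sigma-d,\qquad v=E_uw .$$
Note that $C_1C_3\tau\le t/6$. For $i<N$,
$$\langle w,S^iu\rangle=\kappa x(i)+t\eta-\kappa(x(i)+\tau)=0 .$$
Thus $w$ satisfies the first $N$ equations of the recurrence, and so $v=w$ on $[0,n+N)$. On that interval $v-Jx=t\sigma-d$. This has modulus at most $t$, because $0\le d\le t$ and $\sigma=1$ at marked indices. It equals $t\operatorname{sgn}(Jx)$ wherever $Jx\ne0$.

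For $k\ge n+N$ we have $(Jx)(k)=0$, and (5.4) gives
$$|v(k)|\le\tfrac34t+C_1C_3\tau<t .$$
By Lemma 4.2, $Jx$ minimizes $F_t$ on $\Theta$.

*Step 4: normalization.* Divide $h$, $u$, $J$, $\eta$, and $t$ by $\sqrt\kappa$. Then $J$ is an isometry and $t=\tau/\eta$. This proves claims 1 and 2, and (5.7) gives $\gamma_0\le nR^2/2$.

For every $\phi\in\Theta$,
$$\|Jx(\tau)\|_1\le\|\phi\|_1+\frac{\eta}{2\tau}\|\phi\|_2^2 .$$
Hence any limit point of $Jx(\tau)$ in the compact set $JK$, as $\tau\to\infty$, is $\ell_1$ optimal. Therefore $m_2\le\gamma_0+R^2\le nR^2$. ∎

### 5.3. The curves that occur

Inequalities of the type (5.1) are the usual conditions for interpolation by a convex function; see [15]. The next lemma shows that, for affinely independent points and up to normalization, they also suffice for interpolation by a SISO plant.

LEMMA 5.4. *Let $X_1,\dots,X_M\in\ell_2$ be affinely independent, with $M\ge2$. Suppose that the real numbers $s_j,f_j$ and $\tau_j>0$ satisfy*

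$$\|X_i-X_j\|_2^2\le s_i-s_j+2\tau_j(f_i-f_j)\quad\text{for all }i,j. \tag{5.8}$$

*Then there exist a plant with $O(M^2)$ zeros satisfying Assumption 1, and constants $\bar\gamma,\bar\nu$ and $\eta>0$, such that the levels $\gamma_j=\bar\gamma+s_j$ have weights $\tau_j/\eta$ and*
$$\nu_{\gamma_j}=\bar\nu+\eta f_j,\qquad\|\phi_{\gamma_i}-\phi_{\gamma_j}\|_2=\|X_i-X_j\|_2 .$$

*Proof.* Identify the affine hull of the points with $R^{M-1}$. Any values at the $X_j$ can be interpolated by an affine function. Applying this to $\|X_j\|_2^2-s_j$, we can move the origin so that $\|X_j\|_2^2-s_j$ is independent of $j$. Similarly, there is a vector $c$ such that $\langle c,X_j\rangle-f_j$ is independent of $j$. Adding (5.8) for $(i,j)$ and $(j,i)$ shows that $c\ne0$.

Condition (5.8) now reads
$$\langle X_j+\tau_jc,\,X_i-X_j\rangle\ge0 .$$
Thus $X_j=x(\tau_j)$ for the simplex $K=\operatorname{conv}\{X_i\}$. Apply Theorem 5.3(A) with $\tau_0=\min_j\tau_j$. ∎

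THEOREM 5.5. *For a map $X:[0,1]\to\ell_2$, the following are equivalent.*

1. *$\|X(s)-X(s')\|_2^2\le|s-s'|$ for all $s,s'$.*
2. *For every $\delta>0$ there exist a plant satisfying Assumption 1, an interval $[\bar\gamma,\bar\gamma+1]\subset(\mu_\infty,m_2)$, and an affine isometry $U$ of $\ell_2$ such that*
$$\sup_{0\le s\le1}\|U\phi_{\bar\gamma+s}-X(s)\|_2\le\delta .$$

*Proof.* The second statement implies the first by (5.2).

Assume the first. Extend $X$ by constants outside $[0,1]$, and put $s_j=j/M$ for $-1\le j\le M+1$. Contract the points $X(s_j)$ slightly and then perturb them. This gives affinely independent points $X_j$ with
$$\|X_j-X(s_j)\|_2\le M^{-1/2},\qquad\|X_i-X_j\|_2^2<|s_i-s_j|\quad(i\ne j).$$

Put $f_j=B^{-2j}$ and $\tau_j=B^{2j-1}$, where $B>1$. The term $2\tau_j(f_i-f_j)$ is at least $-2/B$ if $i>j$, and at least $2(B-1/B)$ if $i<j$. Hence (5.8) holds for large $B$.

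Take the plant of Lemma 5.4. The two extreme levels lie in $[\mu_\infty,m_2]$, so $[\bar\gamma,\bar\gamma+1]$ lies in the interior of this interval. Finite subsets of $\ell_2$ with the same pairwise distances are congruent, so there is an affine isometry with $U\phi_{\gamma_j}=X_j$ for all $j$. Comparing $s$ with a nearest $s_j$ and using (5.2) gives
$$\|U\phi_{\bar\gamma+s}-X(s)\|_2\le3M^{-1/2}.$$
Choose $M\ge9/\delta^2$. ∎

For example, Hilbert's square-filling curve is Hölder continuous with exponent $1/2$. After scaling, it is a uniform limit of congruent copies of optimal paths.

## 6. Corners and length of the solution path

Theorem 5.5 spends many zeros on each sample point. In this section we show that much smaller plants already have very complicated paths. We begin with upper bounds for comparison.

### 6.1. Upper bounds

The following count of sign patterns is the standard argument for the Lasso [11].

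LEMMA 6.1. *Suppose that $\phi_\gamma\in R^L$ for all $\gamma\in[\gamma_1,\gamma_2]\subset(\mu_\infty,m_2)$. Then $\nu$ has at most $3^L$ corners in this interval, and the path on it has length at most $3^{L/2}(\gamma_2-\gamma_1)^{1/2}$.*

*Proof.* A point $\psi\in\Theta$ minimizes $F_t$ if and only if
$$\langle\psi,d\rangle+t\sum_{\psi(k)\ne0}d(k)\operatorname{sgn}\psi(k)+t\sum_{\psi(k)=0}|d(k)|\ge0\quad\text{for all }d\in u*\ell_1 .$$
For a fixed sign pattern, these conditions define a convex set of pairs $(t,\psi)$. Since $t$ determines $\psi$, this set is the graph of an affine function on an interval. If one of its points $\psi$ has two weights, the function is constant. Thus each of the $3^L$ patterns contributes at most one corner and at most one segment.

By (5.2), the squared lengths of the segments sum to at most $\gamma_2-\gamma_1$. The Cauchy–Schwarz inequality gives the length bound. ∎

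### 6.2. Exponentially many corners

We use constraints that fold an interval repeatedly, as in the deformed cubes of [7]. Here they are arranged to have the convolution form (B). Let $2\le N\le\infty$, and let $T(\xi)=2|\xi|-1$ be the tent map of $[-1,1]$. Put
$$x^\xi(k)=8^{-k}T^k(\xi)\quad(0\le k<N),$$
$$g_k(x)=\tfrac14|x(k-1)|-x(k)-8^{-k}\quad(1\le k<N).$$
Then $g_k(x^\xi)=0$. When $N=\infty$, read $R^N$ as $\ell_1$.

LEMMA 6.2. *For every $\xi\in[-1,1]$ there are $\tau\ge\frac12$ and $y_k\in(0,2\tau]$ such that $x^\xi$ minimizes*
$$\Lambda(x)=\tfrac12\|x-2e_0\|_2^2+\tau\sum_kx(k)+\sum_{1\le k<N}y_kg_k(x)$$
*on $R^N$. If $T^j(\xi)=0$ for some $j<N-1$, then this holds for at least two values of $\tau$.*

*Proof.* Choose $s_k\in\{-1,1\}$ with $s_kx^\xi(k)=|x^\xi(k)|$, and put
$$y_k=\sum_{k\le i<N}4^{k-i}s_k\cdots s_{i-1}\big(\tau+x^\xi(i)\big)\qquad(k\ge0).$$
Empty products are $1$ and empty sums are $0$. Then

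$$y_k=\tau+x^\xi(k)+\tfrac14s_ky_{k+1}\qquad(0\le k<N). \tag{6.1}$$

We have $y_0=\alpha\tau+\beta$, with $\frac23\le\alpha\le\frac43$ and $|\beta|\le\frac43$. Choose $\tau$ so that $y_0=2$. Then $\tau\ge\frac12$. For $i\ge1$, the number $\tau+x^\xi(i)$ lies in $[\frac34\tau,\frac54\tau]$. Hence $\frac13\tau\le y_k\le\frac53\tau$ for $1\le k<N$.

In $\Lambda$, replace each $|x(k)|$ by $s_kx(k)$. The result is a convex quadratic minorant of $\Lambda$ that agrees with it at $x^\xi$. By (6.1) and $y_0=2$, its gradient vanishes at $x^\xi$. This proves the first claim.

If $x^\xi(j)=0$, both values of $s_j$ are allowed. With $\tau$ fixed, changing $s_j$ changes $y_0$ by $\pm2\cdot4^{-j-1}y_{j+1}\ne0$. The two choices therefore lead to different values of $\tau$. ∎

THEOREM 6.3. *For every integer $N\ge2$ there is a plant with $12N$ zeros, satisfying Assumption 1, whose tradeoff curve has at least $2^{N-1}-1$ corners. They lie in a compact subinterval of $(\mu_\infty,m_2)$ on which $\phi_\gamma\in R^{13N}$.*

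*Proof.* Let $K_0$ be defined by $g_k(x)\le0$ for $1\le k<N$ and by $|x(N-1)|\le8^{-(N-1)}$. Backward induction gives $|x(k)|\le8^{-k}$, so $K_0$ is a polytope. The translate $K=K_0-2e_0$ has the form (B), with
$$m=2,\qquad\hat p_{1}=1+\lambda/4,\qquad\hat p_{2}=1-\lambda/4,\qquad I=\{1,2\}\times\{1,\dots,N\}.$$
By Lemma 6.2, each $x^\xi-2e_0$ equals $x(\tau)$ for some $\tau\ge\frac12$. Apply Theorem 5.3 with $\tau_0=\frac12$. This gives $n=12N$.

Each $J(x^\xi-2e_0)$ is the unique optimal closed loop at its own level. That level is therefore an injective continuous function of $\xi$, and it maps $(-1,1)$ into $(\mu_\infty,m_2)$.

The function $T^j$ has $2^j$ zeros in $(-1,1)$. These zero sets are disjoint for different $j$, since $0\mapsto-1\mapsto1\mapsto1$. By Lemma 6.2, each zero with $0\le j\le N-2$ gives a level with two weights, and hence a corner. ∎

Together with Lemma 6.1, this shows that the largest possible number of corners on an interval where the optimal responses have length at most $L$ is $2^{\Theta(L)}$.

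### 6.3. Paths of superpolynomial length

Many corners do not by themselves make a path long. By Theorem 5.1, a long path needs a very large range of weights. We use the zigzag idea of [5], and we encode exponentially many turns with few inequalities by repeated squaring.

LEMMA 6.4. *Let $k\ge3$ and $M=2^k$. There exist a polytope $K$ in the ball $\|x\|_2\le2$, defined by $O(k^2)$ inequalities in $O(k^2)$ variables, a vector $c\neq0$, and numbers $0<\tau_0<\dots<\tau_{M-1}$ such that*
$$\|x(\tau_{j+1})-x(\tau_j)\|_2\ge\frac1{4\sqrt M}\qquad(0\le j<M-1).$$

*Proof.* Put
$$a=1-\frac1{2M},\qquad\delta=\frac1{4\sqrt M},\qquad B=a^{-8M}\ge e^4 .$$
For $0\le j<M$ define
$$Z_j=(\rho_j,\omega_j,f_j)=\big(2-a^j,\ (-1)^j\delta,\ B^{-j}\big),\qquad\tau_j=\frac{B^j}{8M}.$$

*Step 1: the points $Z_j$ are successive minimizers.* We claim that

$$\rho_j(\rho_i-\rho_j)+\omega_j(\omega_i-\omega_j)+\tau_j(f_i-f_j)\ge0\quad\text{for all }i,j. \tag{6.2}$$

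We have $1\le\rho_j\le\frac32$ and $\frac1{4M}\le\rho_{j+1}-\rho_j\le\frac1{2M}$. The middle term of (6.2) is at least $-2\delta^2=-\frac1{8M}$. If $i>j$, the left side is at least
$$\frac1{4M}-\frac1{8M}-\frac1{8M}=0 .$$
If $i=j-l$ with $l\ge1$, it is at least $(B^l-6l-2)/(8M)>0$. This proves the claim.

*Step 2: a description of small size.* Let $p=k+3$, so that $2^p=8M$. For $0\le i<p$ put $a_i=a^{2^{i+1}}$ and
$$P_i=\operatorname{conv}\{(a_i^j,a_i^{2j}):0\le j<M/2\}.$$
Let $Q$ be the set of pairs $(w_0,w_p)$ for which there exist $w_1,\dots,w_{p-1}$ with $(w_i,w_{i+1})\in P_i$ for all $i$. By Lemma 3.2, $Q$ has size $O(k^2)$. It contains the points $(a^{2j},f_{2j})$ for $0\le j<M/2$.

The lower boundary of $P_i$ is the graph of an increasing function. This function maps each interval $[a_i^{j+1},a_i^j]$ affinely onto $[a_i^{2j+2},a_i^{2j}]$. The composition of these $p$ functions is therefore the piecewise linear interpolant of the points $(a^{2j},f_{2j})$. Every point of $Q$ lies on or above its graph.

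Let $Z$ be the convex hull of the two sets
$$\{(2-w,\ \delta,\ f):(w,f)\in Q\},\qquad\{(2-aw,\ -\delta,\ f/B):(w,f)\in Q\}.$$
Then $Z$ has size $O(k^2)$ and contains every $Z_j$. Each of its points is a convex combination of the $Z_j$ plus a nonnegative multiple of $(0,0,1)$. By (6.2), every $(\rho,\omega,f)\in Z$ satisfies

$$\tfrac12(\rho^2+\omega^2)+\tau_jf\ \ge\ \tfrac12(\rho_j^2+\omega_j^2)+\tau_jf_j+\tfrac12(\omega-\omega_j)^2. \tag{6.3}$$

*Step 3: the choice of metric.* Write $Z$ as an affine image of a full-dimensional polytope $K$ with $O(k^2)$ facets. The dimension of $K$ is less than its number of facets. The points $(\rho_j,\omega_j)$ are not collinear, so $\rho$ and $\omega$ can be taken as two of the affine coordinates on $K$. Scale the remaining coordinates so that their joint Euclidean norm is at most $\delta/2$ on $K$. Then $K$ lies in the ball of radius $2$, and $f=\langle c,x\rangle+\text{const}$ for some $c\ne0$.

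Compare the objective (3.1) at $x(\tau_j)$ with its value at a preimage of $Z_j$. The remaining coordinates of that preimage contribute at most $\delta^2/8$. By (6.3), the $\omega$ coordinate of $x(\tau_j)$ is therefore within $\delta/2$ of $(-1)^j\delta$. Consecutive points are thus at least $\delta$ apart. ∎

THEOREM 6.5. *There is a constant $c_0>0$ such that, for all sufficiently large $n$, some plant with at most $n$ zeros, satisfying Assumption 1, has a path of length at least*
$$\exp(c_0n^{1/4})\,\sqrt{m_2}.$$
*This length is attained on a compact subinterval of $(\mu_\infty,m_2)$ on which $\phi_\gamma\in R^{2n}$.*

*Proof.* Apply Theorem 5.3(A) to the polytope of Lemma 6.4. The plant has at most $Ck^4$ zeros, where $C$ is an absolute constant. Take $k=\lfloor(n/C)^{1/4}\rfloor$. Then $m_2\le4n$.

By Theorem 5.1, the levels of the points $Jx(\tau_j)$ increase strictly. Those with $1\le j\le M-2$ therefore lie in $(\mu_\infty,m_2)$. Since $x(\tau)$ is continuous, the path between them lies in $JK\subset R^{2n}$. Its length is at least
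$$\frac{M-3}{4\sqrt M}\ \ge\ \frac{2^{k/2}}8\ \ge\ \frac{2^{k/2}}{16\sqrt n}\,\sqrt{m_2}.$$
This gives the claim for large $n$. ∎

The normalization is the natural one, since the whole path lies in the $\ell_2$ ball of radius $\sqrt{m_2}$.

## 7. An example

For a fixed SISO plant, the a priori bound of [13] and Lemma 6.1 give finitely many corners on each compact subinterval of $(\mu_\infty,m_2)$. We show that this fails when there are several exogenous inputs.

Consider a plant with exogenous inputs $w_1,w_2,w_3$ and one control. The regulated output is $\sum_ih_i*w_i$ plus the control, and the measured output is $\sum_iu_i*w_i$, where

$$\hat h_1=\hat h_2=\frac1{1-\lambda/8},\qquad\hat h_3=\frac{25}4+\frac2{1-\lambda/8},$$
$$\hat u_1=1+\frac\lambda4,\qquad\hat u_2=1-\frac\lambda4,\qquad\hat u_3=-1. \tag{7.1}$$

This plant is stable and has two states. A controller $q\in\ell_1$ gives the closed loop $\phi=(h_i+u_i*q)_{i=1}^3$. Its peak-to-peak gain is $\sum_i\|\phi_i\|_1$, and its squared $\mathcal H_2$ norm is $\sum_i\|\phi_i\|_2^2$. After the three sequences are interleaved, the mixed problem has the form (4.1), and Lemma 4.1 applies.

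THEOREM 7.1. *For the plant (7.1) there is a homeomorphism $\Gamma$ from $[-1,1]$ onto an interval of levels with the following properties.*

1. *The unique optimal controller at level $\Gamma(\xi)$ is $q(k)=8^{-k}T^k(\xi)$.*
2. *This controller has a rational transfer function if and only if $\xi$ is rational.*
3. *The tradeoff curve has a corner at $\Gamma(\xi)$ for every dyadic rational $\xi\in(-1,1)$.*
4. *On no nondegenerate subinterval of the range of $\Gamma$ is $\nu_\gamma$ the value of a finite-dimensional program whose objective and constraints are semialgebraic in the variables and $\gamma$.*

*Proof.* We have $\sum_i|\hat u_i|^2=25/8$ on the unit circle, and $2h_1-h_3=-\frac{25}4e_0$. Hence
$$\|\phi\|_2^2=\text{const}+\tfrac{25}8\|q-2e_0\|_2^2 .$$
For $k\ge1$,
$$|\phi_1(k)|+|\phi_2(k)|=2\max\big\{|8^{-k}+q(k)|,\ \tfrac14|q(k-1)|\big\}\ge2\big(8^{-k}+q(k)\big)+2g_k(q)_+ .$$
Also $|\phi_1(0)|+|\phi_2(0)|\ge2(1+q(0))$, and $|\phi_3(k)|\ge h_3(k)-q(k)$ for all $k$. All these inequalities are equalities at $q=x^\xi$. Summing them gives
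$$\|\phi\|_1\ge\text{const}+\sum_kq(k)+2\sum_{k\ge1}g_k(q)_+ .$$

Take $\tau$ and $y_k$ from Lemma 6.2 with $N=\infty$, and put $t=25\tau/8$. Since $0<y_k\le2\tau$,
$$F_t(\phi)\ge\text{const}+\tfrac{25}8\Lambda(q),$$
with equality at $q=x^\xi$. Thus $x^\xi$ minimizes $F_t$.

Let $\Gamma(\xi)$ be the squared $\mathcal H_2$ norm of the corresponding closed loop. Since $\phi_3$ determines $q$, Lemma 4.1 proves claim 1. It also shows that the continuous function $\Gamma$ is injective. Every dyadic rational in $(-1,1)$ is sent to $0$ by an iterate of $T$, so Lemma 6.2 gives claim 3.

The value of a program as in claim 4 is a semialgebraic function of $\gamma$, by the Tarski–Seidenberg theorem. A semialgebraic function of one variable is differentiable outside a finite set [4]. Thus claim 4 follows from claim 3.

It remains to prove claim 2. Write $\xi_k=T^k(\xi)$. If $\xi$ is rational, then $(\xi_k)$ is eventually periodic, and $\hat q$ is rational.

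Conversely, suppose that $\hat q$ is rational. Then the sequence
$$\xi_{k+1}+1-2\xi_k=2(|\xi_k|-\xi_k)$$
satisfies a linear recurrence. By the Skolem–Mahler–Lech theorem [10], the zero set of a real linear recurrence sequence is eventually periodic. Hence $\{k:\xi_k\ge0\}$ is eventually periodic, with some period $p$.

The map $T$ doubles distances on each of $[-1,0)$ and $[0,1]$. The bounded sequence $|\xi_{k+p}-\xi_k|$ therefore eventually doubles at every step, so it eventually vanishes. Since $\xi_k=\pm2^k\xi+\text{integer}$, it follows that $\xi$ is rational. ∎

The range of $\Gamma$ has endpoints $\frac{332}{63}+\frac{1089}{16}\pm\frac{25}2$, or approximately $60.83$ and $85.83$. Claim 4 covers linear, quadratic, and semidefinite programs, and in particular programs of the form [13, (5.9)].

## 8. Conclusions

When complex zeros are allowed, the continuity theorem of [13] improves to the estimate $\|\phi_\gamma-\phi_{\gamma'}\|_2^2\le|\gamma-\gamma'|$. This estimate describes the arcs of optimal paths completely, up to rigid motions and uniform limits. The tradeoff curve can have exponentially many corners, and the path can have superpolynomial length, even though the optimal impulse responses involved are short. With three exogenous inputs, an exact finite-dimensional semialgebraic reduction can fail for a plant of order two.

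The SISO constructions have some limitations. They concern a part of the tradeoff on which the $\ell_1$ cost changes by a small multiple $\eta$ of the prescribed objective. By Theorem 5.1, paths as long as those of Theorem 6.5 necessarily involve an enormous range of multipliers. The exponent $1/4$ is not claimed to be optimal. Finally, the proofs do not apply to plants whose zeros are all real.

## 9. Appendix

*Proof of Lemma 3.2.* Put $z^{(j)}=(a^{-j},1,a^j)$, which is a positive multiple of $(1,a^j,a^{2j})$. Let $C_l\subset R^3$ be the convex cone generated by the $z^{(j)}$ with $0\le j<2^l$. The polygon is the section of $C_k$ by the plane $z_1=1$.

Fix $l$ and put $d=2^{l+1}-1$. Define
$$\ell(z)=a^{-d}z_3-z_1,\qquad e=(1,0,-a^d),\qquad Vz=z+\ell(z)e .$$
Then $Vz^{(j)}=z^{(d-j)}$, so $C_{l+1}$ is generated by $C_l$ and $VC_l$. Also $\ell(z^{(j)})=a^{j-d}-a^{-j}>0$ for $j<2^l$. It follows that
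$$C_{l+1}=\{z+\beta e:\ z\in C_l,\ 0\le\beta\le\ell(z)\}.$$
Indeed, the right side is a convex cone containing $C_l$ and $VC_l$, and each of its points lies on a segment $[z,Vz]$.

Start from $C_0=\{\beta_0(1,1,1):\beta_0\ge0\}$. Each step adds one variable and two inequalities. Thus $C_k$ is a linear image of a cone defined by $2k+1$ inequalities in nonnegative variables $\beta_0,\dots,\beta_k$. Since $z_1=\sum_l\beta_l$, the section $z_1=1$ of this cone is bounded. It is a polytope with at most $2k+1$ facets that maps onto the polygon. ∎
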